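\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pp}{\partial}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf A Kamke Theorem for Doubly Nonlinear Parabolic PDE on Graphs: Classification of Order-Preserving Contraction Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the time-invariant feedback controls at the vertices of a metric graph that preserve the ordering of solutions to a class of nonlinear parabolic partial differential equations (PDEs), when the net supply of mass does not increase with the state. The class consists of doubly nonlinear equations with power growth, and includes the friction-dominated model of gas pipelines. A closed loop is any continuous semiflow of non-negative integrable densities that solves the PDE inside the edges, so no boundary condition, trace or generator is postulated. We first prove that the order-preserving closed loops with such a supply correspond one-to-one to the finite-dimensional relations between densities and flows at the edge ends that satisfy a Kamke inequality and a solvability condition. These relations are the same for every PDE in the class. We then prove that at a vertex where mass is conserved, the control can depend only on the values at that vertex. As applications, we describe all order-preserving stations between two pipes, and extend the two-scenario reduction of robust control to networks that contain them.
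\end{abstract}

\section{Introduction}\label{sec:intro}

An ordinary differential equation with a locally Lipschitz vector field preserves the componentwise order exactly when it satisfies the Kamke condition \cite{kamke,hs}. Because this condition is necessary as well as sufficient, it tells a designer which feedback laws are compatible with monotone order propagation (MOP) and which are not. It underlies the theory of monotone control systems \cite{as} and the analysis of distributed routing in flow networks \cite{cls}.

For nonlinear parabolic PDEs on metric graphs, Misra, Vuffray, Zlotnik and Chertkov \cite{mvzc} proved that ordered initial states and injections produce ordered densities. It follows that two extreme scenarios certify the density limits of a gas network for a whole interval of uncertain loads; see also \cite{zmvc,mvz}. Their theorem assumes that classical solutions exist, and it concerns one kind of vertex, at which the adjacent densities are increasing functions of a nodal density. Actual stations also regulate flow, switch among set-points, close check valves, and act on measurements from elsewhere in the network. This raises the question that Kamke's condition settles in finite dimension: among all feedback controls, which ones have the MOP property?

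Answers are known in other settings. Feller \cite{feller} found all boundary conditions for which a linear diffusion on an interval generates a positive contraction semigroup, and Brownian motions on metric graphs are classified in \cite{kps}. For nonlinear equations, order properties of boundary conditions have been characterized for gradient flows, where an energy functional is given in advance \cite{mp,cw}. Doubly nonlinear equations on graphs with Kirchhoff-type coupling were recently studied in \cite{mt}. For first-order conservation laws, contractive interface conditions are described by the germs of Andreianov, Karlsen and Risebro \cite{akr}. The result closest to ours is due to Cardaliaguet \cite{card}, who showed that a contraction semigroup for such a law on two joined half-lines comes from a germ, under continuity and scaling hypotheses. To our knowledge, no classification has been available for nonlinear parabolic equations without a variational structure, even on two edges.

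We give such a classification on every finite metric graph, for doubly nonlinear equations with power growth. We consider time-invariant closed loops whose state is the density, and in which a fuller network does not receive more net supply. Our main result is that such a loop preserves order if and only if it is generated by a \emph{Kamke law}, which is a finite-dimensional relation between the densities and flows at the edge ends. The law is unique, every Kamke law yields a well-posed evolution, and two closed loops are ordered exactly when their laws are. We also show that the law decouples at each vertex that conserves mass. Hence a compressor station in such a loop can make no use of remote measurements.

The main difficulty is to extract a boundary condition from a semiflow. For a nonlinear contraction semigroup, the standard approximations to the resolvent can fail to converge even in dimension three \cite{cl2}. In our setting they could, in addition, concentrate mass at the vertices, where no equation is available. We show that concentration would force a trajectory to move more slowly than the PDE inside the edges allows. The other tools are nonlinear semigroup theory \cite{cl,bp,ct}, monotonicity methods \cite{ll,al}, and the idea from \cite{akr} of describing a coupling by a maximal set of mutually dissipative boundary values.

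Section \ref{sec:form} defines closed loops and Kamke laws and states the main results. Section \ref{sec:proof} proves them. Section \ref{sec:app} treats stations, robust control and controllers with memory, and Section \ref{sec:conc} concludes.

\section{Closed-Loop Parabolic Systems on Metric Graphs}\label{sec:form}

Let $\Gamma$ be a finite metric graph with vertex set $\cV$ and edge set $\cE$, where the edge $e$ is identified with $[0,L_e]$. A function on $\Gamma$ is a function on the disjoint union of these intervals, so no continuity at vertices is implied. We write $\|\cdot\|$ for the norm of $L^1(\Gamma)$ and $X$ for its cone of non-negative functions. On vectors, $|\cdot|$ is the $\ell^1$ norm, and $\vee$, $\wedge$ and $(\cdot)_+$ act componentwise.

On each edge, the density $\rho\ge0$ and the flow $\phi$ obey the continuity and dissipation equations
\begin{equation}\label{eq:pde}
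\pp_t\rho+\pp_x\phi=0,\qquad \phi+f_e(P,\pp_xP)=0,\qquad P=\pi_e(\rho).
\end{equation}
This is the model of \cite{mvzc} with time-independent dissipation, written in terms of a potential $P$. We usually omit the index $e$.

\begin{assumption}\label{as}
For each edge there are constants $p>1$ and $m,c,C>0$ such that the following hold.
\begin{itemize}
\item[(i)] \emph{Potential:} $\pi$ is an increasing homeomorphism of $\bR_+=[0,\infty)$, and $\pi(u)\le C(1+u)^m$.
\item[(ii)] \emph{Dissipation:} $f:\bR_+\times\bR\to\bR$ is continuous and strictly increasing in its second argument, and $f(0,0)=0$.
\item[(iii)] \emph{Growth:} $|f(P,s)|\le C(1+P+|s|)^{p-1}$ and $f(P,s)s\ge c|s|^p-C(1+P)^p$.
\end{itemize}
\end{assumption}

An ideal gas in an inclined pipe has $\pi(\rho)=\rho^2$ and $f(P,s)=\kappa\,\mathrm{sgn}(s+\beta P)|s+\beta P|^{1/2}$, with $p=3/2$. The heat, porous medium and $p$-Laplace equations are also covered, and different edges may carry different equations.

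On a given edge, let $W_T$ be the space of functions that belong to $L^p(0,T;W^{1,p}(J))$ for every compact interval $J\subset(0,L)$.

\begin{definition}\label{def:loop}
A \emph{closed loop} is a family of maps $S_t:X\to X$, $t\ge0$, with the following properties. First, $S_0$ is the identity, $S_{t+s}=S_tS_s$, and each trajectory $t\mapsto S_ty$ is continuous in $L^1(\Gamma)$. Second, if $y$ is bounded, then $\rho(t)=S_ty$ has $P\in W_T$ for all $T$ and satisfies \eqref{eq:pde} in distributions on each open edge.

The loop is \emph{order-preserving} if $y\le y'$ implies $S_ty\le S_ty'$. It has \emph{passive supply} if $y\le y'$ implies
\begin{equation}\label{eq:passive}
\int_\Gamma(S_ty'-y')\le\int_\Gamma(S_ty-y).
\end{equation}
\end{definition}

The definition of a closed loop says nothing about the vertices. The actuators there may depend on the entire state in any way that results in a semiflow. Condition \eqref{eq:passive} holds with equality when all injections are prescribed. It also allows vertices with prescribed density, and withdrawals that are cut back when the gas runs out. By the argument of Crandall and Tartar \cite{ct}, which compares $y$ and $y'$ with $y\vee y'$, order preservation and passive supply together are equivalent to
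\begin{equation}\label{eq:contr}
\|(S_ty-S_ty')_+\|\le\|(y-y')_+\|\qquad\text{for all }y,y'\in X.
\end{equation}

We now describe the finite-dimensional objects. Let $\cI$ be the set of the $N=2|\cE|$ edge ends, and let $\cI_j$ be the set of ends at the vertex $j$. At an end $k$, let $r_k$ denote the density and $\varphi_k$ the flow \emph{into} the edge, which is $\phi(0)$ or $-\phi(L)$. Boundary values $b=(r,\varphi)$ range over
\[
\cB=\{(r,\varphi)\in\bR_+^N\times\bR^N:\ \varphi_k\le0\text{ whenever }r_k=0\}.
\]
For $b=(r,\varphi)$ and $b'=(r',\varphi')$ we set
\begin{equation}\label{eq:K}
K(b,b')=\sum_{k:\,r_k>r_k'}(\varphi_k-\varphi_k')+\sum_{k:\,r_k=r_k'}\min\{\varphi_k-\varphi_k',0\}.
\end{equation}

\begin{definition}\label{def:law}
A set $\cR\subset\cB$ is a \emph{Kamke law} if
\begin{itemize}
\item[(K1)] $K(b,b')\le0$ for all $b,b'\in\cR$;
\item[(K2)] for all $h>0$ and $\xi\in\bR_+^N$ there is $(r,\varphi)\in\cR$ with $r-h\varphi=\xi$.
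\end{itemize}
The pair in (K2) is then unique, as shown in Section \ref{sec:prelim}, and we write $r=\Psi_h^{\cR}(\xi)$.
\end{definition}

To interpret the definition, replace each edge end by a tank of unit volume. Then $\Psi^{\cR}_h$ is an implicit Euler step for the tank system $(r,\dot r)\in\cR$. Condition (K2) says that this step exists, and (K1) says that it satisfies the analogue of \eqref{eq:contr}. Neither condition involves $f_e$, $\pi_e$ or $L_e$.

Finally, write $\phi[v]=-f(\pi(v),\pp_x\pi(v))$. Let $\cD$ be the set of $v\in X$ for which $\pi(v)$ is $C^1$ and $\phi[v]$ is absolutely continuous on each closed edge. For $v\in\cD$, put $Av=\pp_x\phi[v]$, and let $b[v]$ denote the boundary values of $v$. These lie in $\cB$, because $v\ge0$ and $f(0,0)=0$. Let $\cD_\cR=\{v\in\cD: b[v]\in\cR\}$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as} holds.
\begin{itemize}
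\item[(a)] Let $\cR$ be a Kamke law. For $h>0$ and $g\in X$, the equation $v+hAv=g$ has a unique solution $v=J_hg$ in $\cD_\cR$. The limit $S^\cR_ty=\lim_{n}J_{t/n}^ny$ exists for all $y\in X$ and defines an order-preserving closed loop with passive supply. The set $\cD_\cR$ is dense in $X$. For $y\in\cD_\cR$, the density and flow of $S^\cR_ty$ have one-sided limits at all ends, and these form a point of $\cR$ for almost every $t$.
\item[(b)] Every order-preserving closed loop with passive supply equals $S^\cR$ for exactly one Kamke law $\cR$.
\item[(c)] For Kamke laws $\cR$ and $\cR'$, we have $S_t^{\cR}\le S_t^{\cR'}$ on $X$ for all $t$ if and only if $\Psi_h^{\cR}\le\Psi_h^{\cR'}$ on $\bR_+^N$ for all $h$.
\end{itemize}
\end{theorem}

A Kamke law may couple ends at different vertices. The next result shows that nodal mass balance rules this out. We say that a closed loop is \emph{balanced at $j$}, with constant injection $q_j\ge0$, if its trajectories with bounded initial state satisfy
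\begin{equation}\label{eq:bal}
\int_\Gamma\theta\,(S_ty-y)=tq_j+\int_0^t\!\!\int_\Gamma\phi\,\pp_x\theta
\end{equation}
for every $C^1$ function $\theta$ that equals $1$ near the ends in $\cI_j$ and $0$ near all other ends. This is the weak form of the Kirchhoff condition. A lossless compressor or valve station has $q_j=0$.

\begin{theorem}\label{thm:local}
Suppose that Assumption \ref{as} holds, and that an order-preserving closed loop with passive supply is balanced at $j$. Then its law is a product $\cR_j\times\widetilde\cR$ of a Kamke law on $\cI_j$ and a Kamke law on $\cI\setminus\cI_j$, and $\sum_{k\in\cI_j}\varphi_k=q_j$ on $\cR_j$.
\end{theorem}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Kamke Laws, Load Lines and Regular States}\label{sec:prelim}

The quantity $K(b,b')$ is the minimum of $\sum_{k\in I}(\varphi_k-\varphi_k')$ over the sets $I$ with $\{r>r'\}\subset I\subset\{r\ge r'\}$. In particular, it is lower semicontinuous. Put $\xi=r-h\varphi$ and $\xi'=r'-h\varphi'$. Since $|(\xi-\xi')_+|$ is the maximum of $\sum_{k\in I}(\xi_k-\xi_k')$ over all sets $I$, we obtain
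\begin{equation}\label{eq:fd}
|(r-r')_+|\le|(\xi-\xi')_+|+hK(b,b'),\qquad\text{with equality for small }h.
\end{equation}
For $b\in\cB$ we also have $\xi\ge0$ when $h$ is small. Three facts follow.
\begin{itemize}
\item[(P1)] For a Kamke law, the pair in (K2) is unique, the maps $\Psi_h$ determine $\cR$, and $|(\Psi_h\xi-\Psi_h\xi')_+|\le|(\xi-\xi')_+|$. Conversely, if (K2) holds with a unique pair and this inequality is satisfied, then (K1) holds.
\item[(P2)] A Kamke law is maximal: if $b\in\cB$ satisfies $K(b,b')\le0$ and $K(b',b)\le0$ for all $b'\in\cR$, then $b\in\cR$. Indeed, take $h$ small and $b'\in\cR$ with $\xi'=\xi$, so that \eqref{eq:fd} gives $b=b'$. By lower semicontinuity, $\cR$ is therefore closed in $\cB$.
\item[(P3)] For two Kamke laws, $\Psi_h^\cR\le\Psi_h^{\cR'}$ for all $h$ if and only if $K\le0$ on $\cR\times\cR'$.
\end{itemize}

In a stationary problem, the edges act on the vertices through a map of the following kind, which is a variant of Rheinboldt's $M$-functions \cite{rh}.

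\begin{definition}
A \emph{load line} is a continuous map $\Lambda:\bR_+^N\to\bR^N$ with graph in $\cB$, such that $\Lambda_k$ is non-increasing in $r_l$ for $l\ne k$, and $\sum_k\Lambda_k$ is non-decreasing and tends to $+\infty$ as $|r|\to\infty$.
\end{definition}

We will read off the law of a closed loop from the states whose initial speed is fully accounted for by the PDE.

\begin{definition}
A state $v\in\cD$ is \emph{regular} for a closed loop $S$ if $\limsup_{t\downarrow0}t^{-1}\|S_tv-v\|\le\|Av\|$.
\end{definition}

On a given edge, a \emph{cutoff} is a function $\chi=\zeta^a$ with $\zeta\in C_c^1(0,L)$, $0\le\zeta\le1$ and $a=p(m+1)$. We also set $p'=p/(p-1)$ and
\[
H(u)=\int_0^u\pi(s)\,ds,\qquad B(u,v)=H(u)-H(v)-\pi(v)(u-v)\ge0 .
\]

\subsection{Technical Lemmas}

Assumption \ref{as} is in force throughout. The first three lemmas concern stationary problems.

\begin{lemma}\label{lem:stat}
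\begin{itemize}
\item[(i)] If $v,v'\in\cD$, $h>0$, $g=v+hAv$ and $g'=v'+hAv'$, then
\[
\|(v-v')_+\|\le\|(g-g')_+\|+hK(b[v],b[v']).
\]
\item[(ii)] Let $v_n\in\cD$ with $\|v_n\|+\|Av_n\|\le M$. Then $\pi(v_n)$ is bounded in $C^1$. Along a subsequence, $v_n\to v$ uniformly, and $\phi[v_n]$ converges pointwise to a function of bounded variation that equals $\phi[v]$ almost everywhere. If $Av_n$ converges in $L^1$, then $v\in\cD$, $Av_n\to Av$ and $b[v_n]\to b[v]$.
\item[(iii)] For $h>0$, bounded $g\in X$ and $r\in\bR_+^N$, exactly one $v\in\cD$ has end densities $r$ and solves $v+hAv=g$. It satisfies $v\le\max\{\max_kr_k,\sup g\}$. Its end flows $\Lambda^{h,g}(r)$ define a load line.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:cross}
Let $\cR$ be closed in $\cB$ and satisfy (K1). Suppose that load lines $\Lambda^\eps$, $\eps>0$, have the following properties.
\begin{itemize}
\item[(i)] If $\eps_n\to0$ and $r^n\to r$, then $\liminf_n\Lambda_k^{\eps_n}(r^n)$ is non-negative, and it is $+\infty$ when $r_k>0$.
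\item[(ii)] For each $\eps$ there is a continuous map $Y^\eps:\bR_+^N\to\bR_+^N$ with $\big(Y^\eps(\gamma),\Lambda^\eps(Y^\eps(\gamma))-\gamma\big)\in\cR$ for all $\gamma$.
\end{itemize}
Then $\cR$ meets the graph of every load line.
\end{lemma}

\begin{lemma}\label{lem:range}
Let $\cR$ be closed in $\cB$ and satisfy (K1). Then (K2) holds if and only if $v+hAv=g$ has a solution in $\cD_\cR$ for all $h>0$ and all bounded $g\in X$. In that case there is a unique solution for every $g\in X$, and $b[\cD_\cR]$ is dense in $\cR$.
\end{lemma}

The next lemma collects local energy arguments of the type used in \cite{ll,al}. Its estimates require only a bound on the mass, and no information at the ends.

\begin{lemma}\label{lem:energy}
Fix an edge, and let $\chi$ be a cutoff.
\begin{itemize}
\item[(i)] Let $0\le\rho\in C([0,T];L^1)$ with $\rho(0)$ bounded and $P\in W_T$. Suppose that $\pp_t\rho=\pp_xG$, where $G\in L^{p'}((0,T)\times J)$ for all compact $J\subset(0,L)$. Then for all $t\le T$,
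\[
\int\chi H(\rho(0))-\int\chi H(\rho(t))=\int_0^t\!\!\int G\,\pp_x(\chi P).
\]
\item[(ii)] Fix $M$ and a Lipschitz function $Q$. There are $c,C>0$ such that every $\rho\ge0$ with $\int\rho\le M$ and $P\in W^{1,p}_{\rm loc}(0,L)$ satisfies
\[
\int f(P,\pp_xP)\,\pp_x\big(\chi(P-Q)\big)\ge c\int\chi\,\big(|\pp_xP|^p+P^p\big)-C .
\]
\item[(iii)] Let $\rho_n\ge0$ converge to $\rho$ in measure on $(0,T)\times(0,L)$, with $\int\rho_n(t)\le M$ and $P_n$ bounded in $W_T$. Suppose that $f_n=f(P_n,\pp_xP_n)$ converges to $G$ weakly in each $L^{p'}((0,T)\times J)$. If
\[
\limsup_n\iint f_n\,\pp_x(\chi P_n)\le\iint G\,\pp_x(\chi P)
\]
for every cutoff, then $G=f(P,\pp_xP)$.
\end{itemize}
\end{lemma}

The last two lemmas show that regular states obey the Kamke inequality, and that there are enough of them. In both, $S$ and $S'$ are order-preserving closed loops with passive supply.

\begin{lemma}\label{lem:kamke}
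\begin{itemize}
\item[(i)] If $\pi(y)$ is Lipschitz on each edge, then the mean flow $t^{-1}\int_0^t\phi\,ds$ of the trajectory from $y$ converges to $\phi[y]$ weakly in $L^{p'}_{\rm loc}$ of each open edge as $t\downarrow0$.
\item[(ii)] Every $v\in\cD$ satisfies $\liminf_{t\downarrow0}t^{-1}\|S_tv-v\|\ge\|Av\|$. If $v$ is regular, and $0\le\eta\le1$ is a $C^1$ function that vanishes near all ends, then
\begin{equation}\label{eq:tail}
\limsup_{t\downarrow0}\frac1t\int_\Gamma(1-\eta)|S_tv-v|\le\int_\Gamma(1-\eta)|Av| .
\end{equation}
\item[(iii)] Suppose that $S_t\le S_t'$ for all $t$. If $v$ is regular for $S$ and $v'$ is regular for $S'$, then $K(b[v],b[v'])\le0$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:res}
For $h,t>0$ and $g\in X$, exactly one $U_t\in X$ solves
\begin{equation}\label{eq:U}
U_t+\frac ht\,(U_t-S_tU_t)=g,
\end{equation}
and $g\mapsto U_t$ is non-expansive. If $g$ is bounded, then every sequence $t_n\downarrow0$ has a subsequence along which $U_{t_n}$ converges in $L^1(\Gamma)$ to a regular state $v$ with $v+hAv=g$.
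\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
(i) Consider a component of $\{v>v'\}$ in an open edge. The integral of $-(Av-Av')$ over it is the sum, over its two endpoints, of the difference of the flows into it. If $v=v'$ at an endpoint, then $\pi(v)-\pi(v')$ has a non-negative inward derivative there, and the term is non-positive. Any other endpoint is an end $k$ with $r_k>r_k'$. Every such end occurs, and contributes $\varphi_k-\varphi_k'$. So does every end with $r_k=r_k'$ and $\varphi_k<\varphi_k'$, since the inward derivative is strictly positive there. Summing over components gives $-\int_{\{v>v'\}}(Av-Av')\le K(b[v],b[v'])$, which implies the claim.

(ii) By Assumption \ref{as}, the dissipation equation can be solved as $\pp_xP=\sigma(P,\phi)$, where $\sigma$ is continuous and
\begin{equation}\label{eq:sigma}
|\sigma(P,\phi)|\le C\big(1+P+|\phi|^{1/(p-1)}\big).
\end{equation}
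Put $P_n=\pi(v_n)$. Some point $x_n$ in the middle third of the edge has $P_n(x_n)\le P_*:=\pi(3M/L)$. The function $P_n(x)+9(P_*+1)(x-x_n)^2/L^2$ therefore attains its minimum at an interior point, where $P_n$, $\pp_xP_n$ and $\phi[v_n]$ are bounded independently of $n$. The variation of $\phi[v_n]$ is at most $M$, so $\phi[v_n]$ is uniformly bounded. Now \eqref{eq:sigma} and Gronwall's inequality bound $P_n$ in $C^1$. The theorems of Arzel\`a--Ascoli and Helly give the subsequence, and $\pp_xP_n=\sigma(P_n,\phi[v_n])$ passes to the limit by bounded convergence. If $Av_n$ converges in $L^1$, then the flows converge in $W^{1,1}$, and the last assertion follows.

(iii) Let $R=\max\{\max_kr_k,\sup g\}$, and write $\bar P$ for the projection of $P$ onto $[0,\pi(R)]$. The operator in the equation
\[
\pi^{-1}(\bar P)-h\,\pp_xf(\bar P,\pp_xP)=g
\]
is bounded, coercive, continuous, and strictly monotone in $\pp_xP$. By the Leray--Lions theorem \cite{ll}, there is a solution in $W^{1,p}(0,L)$ with end values $\pi(r_k)$. Testing with $P\wedge0$ and $(P-\pi(R))_+$ shows that $P=\bar P$. The flow is then Lipschitz, so $v=\pi^{-1}(P)\in\cD$.

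If $r\le r'$, then $K(b[v],b[v'])\le0$ by \eqref{eq:K}, and (i) gives $v\le v'$. This proves uniqueness, and continuity of $\Lambda=\Lambda^{h,g}$ follows from (ii). If also $r_k=r_k'$, comparing slopes at the end $k$ gives $\Lambda_k(r')\le\Lambda_k(r)$. Finally, $h\sum_k\Lambda_k(r)=\|v\|-\|g\|$ is non-decreasing. It tends to infinity with $|r|$, because a bound on $\|v\|$ bounds $\|Av\|$, and hence bounds $r$ by (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $\Lambda$ be a load line, and fix $b^0=(r^0,\varphi^0)\in\cR$. If $r_k\le r_k^0$, then $\Lambda_k(r)$ is bounded above, since it does not decrease when the other coordinates are set to zero. Hence there is $R>\max_kr_k^0$ such that
\begin{equation}\label{eq:coer}
\sum_{k\in I}\big(\Lambda_k(r)-\varphi_k^0\big)\ge1\qquad\text{whenever }\max_kr_k=R\text{ and }I\supset\{r>r^0\}.
\end{equation}
Since $\Lambda_k(r)\le0$ when $r_k=0$, property (i) shows that $\Lambda^\eps\wedge\Lambda\to\Lambda$ uniformly on $[0,R]^N$.

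Put $\gamma(r)=(\Lambda^\eps(r)-\Lambda(r))_+$. By Brouwer's theorem, the map $r\mapsto Y^\eps(\gamma(r))\wedge R$ has a fixed point $r\in[0,R]^N$. Let $r'=Y^\eps(\gamma(r))$, so that $r'\ge r$. Then $b'=(r',\varphi')\in\cR$, where
\[
\varphi'=\Lambda^\eps(r')-\Lambda^\eps(r)+(\Lambda^\eps\wedge\Lambda)(r).
\]
Suppose that $r'\ne r$, so that $\max_kr_k=R$. We have $K(b',b^0)=\sum_{k\in I}(\varphi'_k-\varphi^0_k)$ for some $I\supset\{r'>r^0\}=\{r>r^0\}$. For $k\notin I$ we have $r_k'=r_k$, and thus $\Lambda_k^\eps(r')\le\Lambda^\eps_k(r)$. Because the sum over all $k$ is non-decreasing, $\sum_{k\in I}(\Lambda_k^\eps(r')-\Lambda_k^\eps(r))\ge0$. For small $\eps$, \eqref{eq:coer} now gives $K(b',b^0)>0$, contrary to (K1).

Therefore $(r,(\Lambda^\eps\wedge\Lambda)(r))\in\cR$ for all small $\eps$. A limit point of these pairs as $\eps\to0$ lies on the graph of $\Lambda$. It thus lies in $\cB$, and so in $\cR$.
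\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
If (K2) holds, apply Lemma \ref{lem:cross} with $\Lambda^\eps(r)=r/\eps$ and $Y^\eps(\gamma)=\Psi_\eps(\eps\gamma)$. Then $\cR$ meets the graph of $\Lambda^{h,g}$, which gives the required solution.

For the converse, it suffices to verify the hypotheses of Lemma \ref{lem:cross} for $\Lambda^\eps=\Lambda^{\eps,0}$. Its conclusion for the load line $r\mapsto(r-\xi)/h$ is (K2).

To verify (i), consider the end $x=0$; the other end is symmetric. Let $v_n$ be the solutions that define $\Lambda^{\eps_n}(r^n)$. They are uniformly bounded, and their flows $\phi_n$ are non-increasing, because $\eps_n\pp_x\phi_n=-v_n$. Consider any subsequence along which $\phi_n(0)$ is bounded above. By the mean value theorem, $\pp_xP_n$ is bounded at some point of $[L/2,L]$, and hence so is $\phi_n$. Thus $\phi_n$ is bounded on $[0,L/2]$. On this interval the $P_n$ are uniformly Lipschitz and $\int v_n\le C\eps_n$, so $P_n\to0$ uniformly there. In particular $r_k=0$. The mean value theorem also gives points at which both $P_n$ and $\pp_xP_n$ tend to zero. Hence $\liminf\phi_n(0)\ge-f(0,0)=0$.

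To verify (ii), fix $\eps$ and $\gamma$. Let $g_n$ equal $n\eps\gamma_k$ within distance $1/n$ of the end $k$, and zero elsewhere. Let $v_n\in\cD_\cR$ solve $v_n+\eps Av_n=g_n$. Comparison with one fixed solution by Lemma \ref{lem:stat}(i) bounds $\|v_n\|$, and hence $\|Av_n\|$. Along a subsequence, $v_n\to v$ uniformly and $b[v_n]\to(r,\varphi)$. If $k$ is the end $x=0$ of an edge, then
\[
\phi[v_n](x)\to\varphi_k+\gamma_k-\frac1\eps\int_0^xv\qquad\text{for }0<x<L,
\]
and similarly from the other end. Therefore $v\in\cD$, $v+\eps Av=0$ and $\varphi=\Lambda^\eps(r)-\gamma$. The pair $(r,\varphi)$ lies in $\cB$, and so in $\cR$. If $v'$ is obtained in this way from $\gamma'$, then (K1) and Lemma \ref{lem:stat}(i) give $\|(v-v')_+\|\le\eps|\gamma-\gamma'|$. Thus $v$ and $Av$ depend continuously on $\gamma$ in $L^1$. By Lemma \ref{lem:stat}(ii), $Y^\eps(\gamma)=r$ is well defined and continuous.

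It remains to prove the last two assertions. For $g\in X$, let $v_n$ be the solution with right side $g\wedge n$. By Lemma \ref{lem:stat}(i), both $v_n$ and $Av_n$ converge in $L^1$. The limit is a solution in $\cD_\cR$ by Lemma \ref{lem:stat}(ii), and it is unique by Lemma \ref{lem:stat}(i). Finally, the closure of $b[\cD_\cR]$ in $\cB$ is a Kamke law by the equivalence just proved. It is contained in $\cR$, and so equals $\cR$ by (P2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
(i) Let $H_R(u)=\int_0^u(\pi\wedge R)$. By convexity, $H_R(\rho(s+\delta))-H_R(\rho(s))$ lies between the products of $\rho(s+\delta)-\rho(s)$ with $P(s)\wedge R$ and with $P(s+\delta)\wedge R$. Multiply by $\chi/\delta$, integrate over $x$ and $s\in(0,t-\delta)$, and use the equation in both bounds. As $\delta\to0$, both tend to $-\int_0^t\!\int G\,\pp_x(\chi(P\wedge R))$. The middle term tends to $\int\chi H_R(\rho(t))-\int\chi H_R(\rho(0))$, because $H_R$ is Lipschitz. Now let $R\to\infty$.

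(ii) Each interval of length $\ell$ contains a point where $\rho\le M/\ell$. Hence
\begin{equation}\label{eq:point}
\big(P(x)-\pi(M/\ell)\big)_+^p\le\ell^{p-1}\int_x^{x+\ell}|\pp_xP|^p .
\end{equation}
Take $\ell=\delta\zeta(x)$, where $\delta\sup|\pp_x\zeta|\le1/2$, so that $\zeta$ is within a factor $2$ of $\zeta(x)$ on $[x,x+\ell]$. Multiply by $\zeta(x)^{a-p}$ and integrate. Since $a-p=mp$, the term $\zeta^{a-p}\pi(M/\ell)^p$ is bounded. Fubini's theorem gives
\begin{equation}\label{eq:interp}
\int\zeta^{a-p}P^p\le C\delta^p\int\chi|\pp_xP|^p+C_\delta ,
\end{equation}
with $C$ independent of $\delta$. By Assumption \ref{as}(iii), the bound $|\pp_x\chi|\le C\zeta^{a-1}$ and Young's inequality, the left side of the claimed inequality is at least
\[
c\int\chi|\pp_xP|^p-C\int\zeta^{a-p}(1+P)^p.
\]
The claim follows from \eqref{eq:interp} with $\delta$ small.

(iii) With $\ell$ small and constant, \eqref{eq:point} gives $\int_0^T\!\int_J(P_n-\pi(M/\ell))_+^p\le C\ell^p$. So the functions $P_n^p$ are uniformly integrable, and $P_n\to P$ in $L^p((0,T)\times J)$. The hypothesis therefore becomes $\limsup\iint\chi f_n\pp_xP_n\le\iint\chi G\,\pp_xP$. For $Z\in L^p$ on the support of $\chi$, we pass to the limit in $\iint\chi\,(f_n-f(P_n,Z))(\pp_xP_n-Z)\ge0$ and obtain
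\[
\iint\chi\,\big(G-f(P,Z)\big)(\pp_xP-Z)\ge0 .
\]
Take $Z=\pp_xP\pm\delta Z_0$ with $Z_0$ bounded, divide by $\delta$, and let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kamke}]
(i) Let $t_n\downarrow0$, and put $\rho_n(\tau)=S_{t_n\tau}y$ for $0\le\tau\le1$. Then $\pp_\tau\rho_n=t_n\pp_xf_n$, and $\rho_n\to y$ in $L^1$ uniformly in $\tau$. Put $Q=\pi(y)$. Lemma \ref{lem:energy}(i), together with the equation tested with $\chi Q$, gives
\[
\iint f_n\,\pp_x\big(\chi(P_n-Q)\big)=-\frac1{t_n}\int\chi B(S_{t_n}y,y)\le0 .
\]
By Lemma \ref{lem:energy}(ii), $P_n$ is bounded in $W_1$, and so $f_n$ is locally bounded in $L^{p'}$. By Lemma \ref{lem:energy}(iii), every weak limit point of $f_n$ equals $f(Q,\pp_xQ)$.

(ii) By (i), $t^{-1}(S_tv-v)\to-Av$ when tested with $C^1$ functions that vanish near the ends. Consequently
\[
\liminf_{t\downarrow0}\frac1t\int_\Gamma\eta\,|S_tv-v|\ge\int_\Gamma\eta\,|Av| .
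\]
Letting $\eta\uparrow1$ gives the first claim. Subtracting the display from the inequality that defines regularity gives \eqref{eq:tail}.

(iii) Put $w=v\vee v'$ and $\Delta_t=(S_t'w-w)-(S_t'v'-v')$. Passive supply gives $\int\Delta_t\le0$. Order preservation gives $S_t'w\ge S_tv\vee S_t'v'$, and therefore
\[
\Delta_t\ge-|S_tv-v|-2|S_t'v'-v'| .
\]
Divide the inequality $\int\eta\Delta_t\le-\int(1-\eta)\Delta_t$ by $t$. Use (i) on the left and \eqref{eq:tail} on the right. Since $\phi[w]-\phi[v']=\mathbf 1_{\{v>v'\}}(\phi[v]-\phi[v'])$ almost everywhere, we obtain
\[
\int_{\{v>v'\}}\big(\phi[v]-\phi[v']\big)\,\pp_x\eta\le\int_\Gamma(1-\eta)\big(|Av|+2|Av'|\big).
\]
Let $\eta$ rise monotonically from $0$ to $1$ within distance $\delta$ of each end, and let $\delta\to0$. The right side tends to zero. On the left, the end $k$ contributes a weighted average of $\mathbf 1_{\{v>v'\}}$ times the difference of the inward flows. This average tends to $\varphi_k-\varphi_k'$ if $r_k>r_k'$, and to zero if $r_k<r_k'$. If $r_k=r_k'$, its lower limit is at least $\min\{\varphi_k-\varphi_k',0\}$. Hence $K(b[v],b[v'])\le0$.
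\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
By \eqref{eq:contr}, the map $\mathcal T_tu=(hS_tu+tg)/(h+t)$ is a strict contraction of $X$. Its fixed point is $U_t$, and the dependence on $g$ is non-expansive. Now let $g$ be bounded.

\emph{Step 1: a global inequality.} For $y\in X$, equation \eqref{eq:U} gives
\[
S_tU_t-S_ty=\Big(1+\frac th\Big)(U_t-S_ty)+\frac th\,(S_ty-g).
\]
The left side has norm at most $\|U_t-y\|$. Applying this to $y,S_ty,\dots,S_{(l-1)t}y$ and summing, we find
\begin{equation}\label{eq:global}
\|U_t-S_{lt}y\|+\frac th\sum_{i=1}^l\|U_t-S_{it}y\|\le\|U_t-y\|+\frac th\sum_{i=1}^l\|S_{it}y-g\| .
\end{equation}
For $t\le1$, take $y=g$ and $1\le lt\le2$. The triangle inequality then yields $\|U_t-g\|\le(2+h)\sup_{s\le2}\|S_sg-g\|$. Thus the masses of $U_t$ are bounded.

\emph{Step 2: convergence inside the edges.} The fixed point of $u\mapsto R\wedge\mathcal T_tu$ lies within $(1+h/t)\|(U_t-R)_+\|$ of $U_t$. Choosing $R$ large for $t=t_n$, we get bounded functions $u_n$ with $\|u_n-U_{t_n}\|\le t_n^2$ and $u_n\le\mathcal T_{t_n}u_n$. Hence
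\[
g_n:=u_n+\frac h{t_n}(u_n-S_{t_n}u_n)\le g,\qquad \|g_n-g\|\to0 .
\]
Fix an edge, and put $\rho_n(\tau)=S_{t_n\tau}u_n$ for $0\le\tau\le1$. These functions have bounded mass by \eqref{eq:contr}, and $\pp_\tau\rho_n=t_n\pp_xf_n$. By Lemma \ref{lem:energy}(i) and the convexity of $H$,
\begin{equation}\label{eq:en}
\iint f_n\,\pp_x(\chi P_n)=\frac1{t_n}\int\chi\big(H(u_n)-H(S_{t_n}u_n)\big)\le\frac1h\int\chi\,\pi(u_n)(g-u_n).
\end{equation}
The last integrand is at most $\pi(\sup g)\sup g$. By Lemma \ref{lem:energy}(ii), $P_n$ is bounded in $W_1$. Pass to a subsequence along which $f_n\rightharpoonup G$ locally in $L^{p'}$, and $u_n$ converges vaguely on $(0,L)$ to a measure $\nu$. Since $t_n\to0$, the equation shows that $\rho_n(\tau_n)\to\nu$ vaguely for any choice of $\tau_n\in[0,1]$.

Fix a compact interval $J\subset(0,L)$ and a large number $M$. Let $\Theta_n$ be the set of $\tau$ for which $\|P_n(\tau)\|_{W^{1,p}(J)}\le M$. Its measure is at least $1-CM^{-p}$. The functions $\rho_n(\tau)$ with $\tau\in\Theta_n$ lie in a compact subset of $C(J)$, and each of their limit points as $n\to\infty$ is a density of $\nu$ inside $J$. It follows that $\nu$ has a continuous density $v$ on $(0,L)$, and that
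\[
\sup_{\tau\in\Theta_n}\|\rho_n(\tau)-v\|_{C(J)}\to0 .
\]
In particular, $\rho_n\to v$ in measure.

Take $J\supset\operatorname{supp}\chi$ and $\tau_n\in\Theta_n$. By Lemma \ref{lem:energy}(i), $\int\chi H(u_n)-\int\chi H(\rho_n(\tau_n))=O(t_n)$. Thus $\int\chi H(u_n)\to\int\chi H(v)$, and vague convergence gives $\int\chi B(u_n,v)\to0$. Because $\pi$ is strictly increasing, for each $\delta>0$ there is $c_\delta>0$ with $B(u_n,v)\ge c_\delta(|u_n-v|-\delta)$ on $J$. Therefore $u_n\to v$ in $L^1_{\rm loc}(0,L)$. Passing to a subsequence, we may assume that $u_n$ and $U_{t_n}$ converge to $v$ almost everywhere on all edges. By Fatou's lemma, $v\in X$.

\emph{Step 3: the limit equation.} We have $\pp_x\int_0^1f_n\,d\tau=(u_n-g_n)/h$, and so $\pp_x\int_0^1G\,d\tau=(v-g)/h$. Applying Fatou's lemma to \eqref{eq:en} gives
\[
\limsup_n\iint f_n\,\pp_x(\chi P_n)\le\frac1h\int\chi\,\pi(v)(g-v)=\iint G\,\pp_x(\chi\pi(v)).
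\]
By Lemma \ref{lem:energy}(iii), $G=-\phi[v]$. Hence $v+h\,\pp_x\phi[v]=g$, and $\phi[v]$ is absolutely continuous up to the ends. By \eqref{eq:sigma} and Gronwall's inequality, $\pi(v)$ is $C^1$ up to the ends. Thus $v\in\cD$ and $v+hAv=g$.

\emph{Step 4: no mass concentrates at the vertices.} Along a further subsequence, $\|U_{t_n}-v\|\to\mu\ge0$. For $z\in X$, the function $|U_{t_n}-z|-|U_{t_n}-v|$ is dominated by $|v-z|$ and converges to it almost everywhere. Hence
\[
\|U_{t_n}-z\|\to\|v-z\|+\mu ,
\]
uniformly for $z$ in compact sets. In \eqref{eq:global}, take $y=v$, $t=t_n$ and $l=\lfloor s/t_n\rfloor$. In the limit, after dropping a non-negative term on the left, we get
\[
\|S_sv-v\|+\frac{s\mu}h\le\frac1h\int_0^s\|S_\tau v-g\|\,d\tau .
\]
Since $\|v-g\|=h\|Av\|$, it follows that
\[
\limsup_{s\downarrow0}\frac{\|S_sv-v\|}s\le\|Av\|-\frac\mu h .
\]
By Lemma \ref{lem:kamke}(ii), the left side is at least $\|Av\|$. Therefore $\mu=0$, and $v$ is regular.
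\end{proof}

\subsection{Proofs of the Theorems}

We use two results of semigroup theory. Let $A$ be an operator in a Banach space such that $X=\overline{D(A)}$ is convex. Suppose that for every $h>0$ the range of $I+hA$ contains $X$, and that $J_h=(I+hA)^{-1}$ is non-expansive.
\begin{itemize}
\item Crandall and Liggett \cite{cl}: for $y\in X$, the iterates $J_h^{\lceil t/h\rceil}y$ converge as $h\to0$, locally uniformly in $t$. The limit $e^{-tA}y$ is a continuous semigroup of non-expansive maps.
\item Brezis and Pazy \cite{bp}: if $T_t:X\to X$ are non-expansive, and $(I+\frac ht(I-T_t))^{-1}g\to J_hg$ as $t\downarrow0$ for all $g\in X$ and $h>0$, then $T_{t/n}^ny\to e^{-tA}y$ for all $y\in X$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By (P2) and Lemma \ref{lem:range}, $J_h$ is well defined. By Lemma \ref{lem:stat}(i), it satisfies the inequality \eqref{eq:contr}.

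\emph{Density.} Fix $v_0\in\cD_\cR$, and let $Q=\pi(g)$ be Lipschitz on each edge. Such $g$ are dense in $X$. For $v_h=J_hg$ we have $\|v_h-v_0\|\le\|g-v_0\|+h\|Av_0\|$. Testing the equation with $\chi(\pi(v_h)-Q)$ and using Lemma \ref{lem:energy}(ii) gives
\[
\int\chi\,(v_h-g)\big(\pi(v_h)-\pi(g)\big)\le Ch\qquad\text{for }h\le1.
\]
So $v_h-v_0\to g-v_0$ in measure, while $\limsup\|v_h-v_0\|\le\|g-v_0\|$. These two facts imply convergence in $L^1$. Thus $\cD_\cR$ is dense.

The Crandall--Liggett theorem now defines $S^\cR$, which inherits \eqref{eq:contr}. For $y\in\cD_\cR$, the iterates $v^n=J_h^ny$ satisfy $h\|Av^n\|=\|v^n-v^{n-1}\|\le h\|Ay\|$. Hence
\begin{equation}\label{eq:reg}
\|S_t^\cR y-y\|\le t\|Ay\|,
\end{equation}
and every state in $\cD_\cR$ is regular for $S^\cR$.

\emph{The PDE.} Let $y$ be bounded, $h=T/n$, and $\rho_h(t)=J_h^{\lceil t/h\rceil}y$. Test each step with $\chi P_h$ and use the convexity of $H$ to get
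\[
\int_0^T\!\!\int f(P_h,\pp_xP_h)\,\pp_x(\chi P_h)\le\int\chi H(y)-\int\chi H(\rho_h(T)).
\]
By Lemma \ref{lem:energy}(ii), $P_h$ is bounded in $W_T$. The limit $\rho(t)=S_t^\cR y$ thus has $P\in W_T$, and $\pp_t\rho=\pp_xG$ for a weak limit $G$ of $f(P_h,\pp_xP_h)$. By Fatou's lemma and Lemma \ref{lem:energy}(i), the upper limit of the right side is at most $\iint G\,\pp_x(\chi P)$. Lemma \ref{lem:energy}(iii) gives $G=f(P,\pp_xP)$, so $S^\cR$ is a closed loop.

\emph{Boundary values.} Let $y\in\cD_\cR$. Lemma \ref{lem:stat}(ii) applies to $\rho_h(t)$, with bounds that are uniform on $[0,T]$. For every $t$ it follows that $\rho_h(t)\to\rho(t)$ uniformly, and that the flows converge boundedly and in $L^1$ to $\phi(t)=\phi[\rho(t)]$, which has bounded variation. The one-sided limits at the ends therefore exist. They form a point $b(t)$, which lies in $\cB$ because $\rho\ge0$.

Fix $v\in\cD_\cR$. Let $\Gamma_\delta$ be the set of points within distance $\delta$ of an end. Let $b^\delta[\cdot]$ list the densities at distance $\delta$ from the ends, and the flows there directed away from the ends. The proof of Lemma \ref{lem:stat}(i) applies on the intervals of $\Gamma_\delta$. Their outer endpoints contribute $K(b[v^n],b[v])\le0$, and their inner endpoints contribute at most $-K(b^\delta[v^n],b^\delta[v])$. Thus
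\[
hK\big(b^\delta[v^n],b^\delta[v]\big)\le\int_{\Gamma_\delta}\Big((v^{n-1}-v)_+-(v^n-v)_++h|Av|\Big).
\]
Summing over $n$ gives, for $0\le t_1<t_2\le T$,
\[
\int_{t_1}^{t_2}K\big(b^\delta[\rho_h(t)],b^\delta[v]\big)\,dt\le C(\delta+h)+T\int_{\Gamma_\delta}|Av| .
\]
Let $h\to0$ along a sequence for which the flows converge almost everywhere in $(t,x)$, and then let $\delta\to0$ outside a null set. By lower semicontinuity and Fatou's lemma, $\int_{t_1}^{t_2}K(b(t),b[v])\,dt\le0$. Hence $K(b(t),b[v])\le0$ for almost every $t$, and in the same way $K(b[v],b(t))\le0$. By Lemma \ref{lem:range}, countably many of the points $b[v]$ are dense in $\cR$. Lower semicontinuity and (P2) now give $b(t)\in\cR$ for almost every $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
We begin with (c). If $\Psi_h^\cR\le\Psi_h^{\cR'}$ for all $h$, then (P3) and Lemma \ref{lem:stat}(i) show that the resolvents are ordered, and hence so are the closed loops. Conversely, suppose that $S^\cR\le S^{\cR'}$. By \eqref{eq:reg} and Lemma \ref{lem:kamke}(iii), $K\le0$ on $b[\cD_\cR]\times b[\cD_{\cR'}]$. This set is dense in $\cR\times\cR'$ by Lemma \ref{lem:range}. So $K\le0$ on $\cR\times\cR'$, and (P3) applies.

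Uniqueness in (b) follows from (c) and (P1). For existence, let $S$ be an order-preserving closed loop with passive supply. Define $\cR$ as the closure in $\cB$ of
\[
\{b[v]:\ v\text{ is regular for }S\}.
\]
Lemma \ref{lem:kamke}(iii) with $S'=S$ gives (K1). Lemmas \ref{lem:res} and \ref{lem:range} give (K2). Thus $\cR$ is a Kamke law.

For bounded $g$, each limit in Lemma \ref{lem:res} belongs to $\cD_\cR$, and so equals $J_hg$. Hence $U_t\to J_hg$ as $t\downarrow0$. This extends to all $g\in X$, since both sides are non-expansive in $g$. The Brezis--Pazy theorem with $T_t=S_t$ now gives $S_ty=S_{t/n}^ny\to S_t^\cR y$. Therefore $S=S^\cR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\cR$ be the law of the loop, and let $v\in\cD_\cR$, so that $v$ is regular. Divide \eqref{eq:bal} with $y=v$ by $t$, and let $t\downarrow0$. By Lemma \ref{lem:kamke}(i) and \eqref{eq:tail}, we get $-\int\theta Av=q_j+\int\phi[v]\,\pp_x\theta$. Integration by parts gives $\sum_{k\in\cI_j}\varphi_k=q_j$, and by density this holds on all of $\cR$. Writing $I=\cI_j$, we conclude that
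\begin{equation}\label{eq:sum}
|(\Psi_h\xi)_I|=|\xi_I|+hq_j .
\end{equation}

Let $\xi\le\xi'$. By (P1), the vector $d=\Psi_h\xi'-\Psi_h\xi$ satisfies $d\ge0$ and $|d|\le|\xi'-\xi|$. If $\xi$ and $\xi'$ agree on $I$, then \eqref{eq:sum} gives $d_I=0$. If they agree outside $I$, then \eqref{eq:sum} gives $|d_I|=|\xi'-\xi|$, and so $d$ vanishes outside $I$. Two arbitrary vectors can each be compared with their maximum. It follows that $(\Psi_h\xi)_I$ depends only on $\xi_I$, and that the other components of $\Psi_h\xi$ do not depend on $\xi_I$.

Now take $b,b'\in\cR$, and choose $h$ so small that $\xi=r-h\varphi$ and $\xi'=r'-h\varphi'$ are non-negative. Apply (K2) to the vector that equals $\xi$ on $I$ and $\xi'$ elsewhere. The resulting point of $\cR$ equals $b$ on $I$ and $b'$ elsewhere. So $\cR$ is the product of its two projections. Each projection inherits (K2), and it inherits (K1) on comparing points that agree in the other factor.
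\end{proof}

\section{Discussion and Applications}\label{sec:app}

We continue to impose Assumption \ref{as}. The function $K$ is additive over groups of ends, so a product of Kamke laws is a Kamke law. A network can therefore be checked one vertex at a time, without reference to its pipes.

Consider first the coupling of \cite{mvzc}, with compatibility functions $\alpha_k$ that are increasing homeomorphisms of $\bR_+$ and a constant injection $q_j\in\bR$. Its law consists of the points of $\cB$ that satisfy, for some nodal density $\rho_j\ge0$,
\begin{equation}\label{eq:source}
r_k=\alpha_k(\rho_j)\quad(k\in\cI_j),\qquad\sum_{k\in\cI_j}\varphi_k\ge q_j,\quad\text{with equality if }\rho_j>0 .
\end{equation}
The inequality allows a withdrawal to fall short at vacuum. Here $(\Psi_h\xi)_k=\alpha_k(\rho_j)$, where $\sum_k\alpha_k(\rho_j)=(|\xi|+hq_j)_+$. By (P1), this is a Kamke law, and $\Psi_h$ is non-decreasing in $q_j$. Prescribing the densities at a vertex also gives a Kamke law, with $\Psi_h$ constant.

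\subsection{Classification of Stations between Two Pipes}

Consider a vertex without injection that joins a suction end $1$ to a discharge end $2$. Its operating point is $(r_1,r_2,\psi)$, where $\psi=\varphi_2=-\varphi_1$ is the flow through the station. We say that one operating point \emph{dominates} another if
\[
r_1<r_1',\qquad r_2>r_2',\qquad\psi>\psi',
\]
so that it moves more gas from a lower density to a higher one. A \emph{characteristic} is a continuous function $\Phi$ on $\bR_+^2\times\bR$ such that $\Phi(b)>\Phi(b')$ whenever $b$ dominates $b'$. Let $\cR_\Phi$ be the set of operating points in $\cB$ at which
\[
\Phi\ge0\ \text{ if }r_1>0,\qquad\text{and}\qquad\Phi\le0\ \text{ if }r_2>0 .
\]
Away from vacuum, this is the surface $\Phi=0$.

\begin{corollary}[Order-Preserving Stations]\label{cor:station}
The laws that occur at a balanced vertex with two ends and no injection, in order-preserving closed loops with passive supply, are exactly the sets $\cR_\Phi$.
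\end{corollary}

\begin{proof}
By Theorems \ref{thm:main} and \ref{thm:local}, we must identify the Kamke laws with $\varphi_1+\varphi_2=0$. Each such law does give a balanced loop: the balance holds at every implicit step, and it passes to the limit with the weak convergence of the flows. If $\psi>\psi'$, then
\[
K(b,b')=K(b',b)=(\psi-\psi')\big(\mathbf 1_{\{r_2>r_2'\}}+\mathbf 1_{\{r_1<r_1'\}}-1\big).
\]
Thus (K1) holds exactly when no point of the law dominates another.

Suppose that $b,b'\in\cR_\Phi$ and that $b$ dominates $b'$. Then $r_2>0$ and $r_1'>0$, so $\Phi(b)\le0\le\Phi(b')$, which is impossible. For (K2), consider the points $(\xi_1-h\psi,\xi_2+h\psi,\psi)$ with $-\xi_2\le h\psi\le\xi_1$. They all lie in $\cB$. If $\Phi$ has a zero on this segment, take that point. If $\Phi$ is negative throughout, take the endpoint with $r_1=0$, and if it is positive throughout, take the endpoint with $r_2=0$. Hence $\cR_\Phi$ is a Kamke law.

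Conversely, given such a law $\cR$, define
\[
\Phi(r_1,r_2,\psi)=\sup_{b'\in\cR}\min\{r_1'-r_1,\ r_2-r_2',\ \psi-\psi'\}.
\]
This function vanishes on $\cR$. It is therefore finite and Lipschitz, and it is a characteristic. So $\cR\subset\cR_\Phi$, and (P2) gives equality.
\end{proof}

The functions $r_2-\alpha r_1$ with $\alpha>0$, $r_2-r^*$, $r^*-r_1$ and $\psi-\psi^*$ are characteristics. They describe control of the ratio, the discharge density, the suction density and the flow. Maxima and minima of characteristics are again characteristics, so any override logic built from them in this way is well posed and preserves order. For example, $\min\{\psi,\max\{r_2-r^*,r_2-r_1\}\}$ describes a pressure regulator with a check valve.

The corollary also gives a sharp test for a compressor curve $r_2=\alpha(\psi)r_1$, with $\alpha$ continuous and positive. If $\alpha$ is non-increasing, then $r_2-\alpha(\psi)r_1$ is a characteristic. If $\alpha$ rises anywhere, as it does in the surge region of a centrifugal machine, then one point of the surface dominates another, and no Kamke law contains the surface.

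\subsection{Robust Control with Feedback}

Suppose that each vertex carries either a coupling \eqref{eq:source} with an uncertain injection, or any Kamke law that is the same in all scenarios. Let the laws and injections be piecewise constant in time, and define trajectories by concatenating the closed loops of Theorem \ref{thm:main}(a).

\begin{corollary}[Two Scenarios Suffice]
If $q_j^{(2)}(t)\le q_j(t)\le q_j^{(1)}(t)$ for all $j$ and $t$, and the initial states are ordered in the same way, then $\rho^{(2)}(t)\le\rho(t)\le\rho^{(1)}(t)$ for all $t$.
\end{corollary}

\begin{proof}
On each interval where the data are constant, the three families $\Psi_h$ are ordered. Apply Theorem \ref{thm:main}(c) and order preservation on successive intervals.
\end{proof}

The robust formulation of \cite{mvzc} thus remains valid when the decision variables are schedules of set-points, or of entire station characteristics, and the compression ratios react to the loads. Existence and stability of the trajectories need not be assumed.

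\subsection{Controllers with Memory}

One might try to enlarge the class of admissible controls by adding an integrator or an observer, and asking for monotonicity in the joint state, as in \cite{as}. Let the controller state range over a partially ordered set $Z$ in which any two elements have a common upper bound, for instance $\bR^n$ with an orthant order.

\begin{corollary}[Memory Has No Effect]
Consider an order-preserving semiflow on $X\times Z$. Suppose that its density component $\rho(t;y,z)$ is continuous in $t$ and solves \eqref{eq:pde} as in Definition \ref{def:loop}. Suppose also that the total injection is a prescribed constant $q$, so that $\int_\Gamma\rho(t;y,z)=\int_\Gamma y+tq$. Then there is a Kamke law $\cR$ such that $\rho(t;y,z)=S_t^\cR y$ for all $z$.
\end{corollary}

\begin{proof}
If $z\le z'$, then $\rho(t;y,z)\le\rho(t;y,z')$. Both sides have the same mass, so they are equal. Using common upper bounds, we see that $\rho$ does not depend on $z$. It therefore defines an order-preserving closed loop with passive supply, and Theorem \ref{thm:main}(b) applies.
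\end{proof}

\section{Conclusions}\label{sec:conc}

For doubly nonlinear parabolic equations with power growth on a finite metric graph, we have shown that the time-invariant, order-preserving closed loops with passive supply are exactly those generated by Kamke laws. A question about arbitrary feedback in an infinite-dimensional system is thereby reduced to two conditions on finitely many boundary values. At a balanced vertex the law is local, and for a station between two pipes it is described by a single monotone characteristic.

The classification has definite limits. Passive supply cannot be dropped: the heat equation on an interval that is closed at one end, and fed at the other at a rate equal to its total mass, preserves order and is not local. Order preservation is required for all ordered initial states, so the necessity statements do not cover controllers that are monotone only along a restricted family of trajectories. For time-varying laws, we have proved sufficiency only in the piecewise constant case. General time dependence, and vertices that store mass, remain to be classified.

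\end{document}
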